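\documentclass[twocolumn,aps,prl]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{The optimal rigidity of low-energy states in random matrix theory
and double-scaled SYK}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The lowest eigenstates of a $D$-dimensional random matrix have a fidelity
susceptibility of order $D^{1/3}$, against $D$ in the bulk. We ask how far
this can be reduced by admitting any pure state, chosen as an arbitrary
function of the Hamiltonian, with mean energy at most $\epsilon$ above the
spectral edge. For the Gaussian unitary ensemble we prove that no choice
lowers the mean susceptibility below order $D^{1/3}$ when
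$\epsilon=O(D^{-2/3})$. Throughout $D^{-2/3}\ll\epsilon\ll1$ the minimum is
asymptotic to $\kappa/\sqrt\epsilon$, where $\kappa=1.376\ldots$ is fixed by
the first zero of the Airy function, and explicit superpositions approach it.
For the double-scaled SYK model at fixed $q<1$ and fixed $\epsilon>0$, we
prove that the least mean susceptibility to changes of the couplings
converges to the least mean chord number, which measures wormhole length in
the gravitational description.
\end{abstract}

\maketitle

{\it Introduction:---}Chaotic eigenstates are fragile. The fidelity
susceptibility (FS), which measures how fast a state turns under a generic
perturbation, is of order $D$ in the bulk of a $D$-dimensional random matrix
spectrum~\cite{Sierant,Penner}. Altland, van der Heijden, Micklitz, Rozali
and Telles de Miranda~\cite{UFL} found that it drops to order $D^{1/3}$ for
the few levels within $D^{-2/3}$ of the spectral edge. They named this group
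the universality class of the first levels (UFL) and related it to
two-dimensional gravity. Their calculation has since been extended to the
orthogonal class~\cite{TM}.

Is $D^{1/3}$ the best that a low-energy state can do? Picking an eigenstate
is only one way of assigning a state to a Hamiltonian. A fixed vector has
vanishing FS, but its mean energy lies at the band center. In between are
superpositions whose amplitudes and phases may depend on the Hamiltonian in
any manner. These can ignore the avoided crossings that eigenstates must
follow, and might conceivably stay near the edge while hardly moving.

In this Letter, we optimize over all such pure states. For the Gaussian
unitary ensemble (GUE) we show that the exponent $1/3$ cannot be lowered at
the energies of the UFL. Above that window and below macroscopic energies we
find the least possible mean FS, including its constant. For the
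double-scaled SYK model at fixed energy, we show that the optimum equals the
least mean chord number available at that energy.

Earlier results on the sensitivity of random matrix states concern either
eigenvectors~\cite{Chatterjee,BLZ,CEHK} or a prescribed ansatz. The closest
of the second kind is due to Zhang~\cite{Zhang}, who studies vectors $f(H)v$
with polynomial $f$ and shows, for the orthogonal ensemble, that degree
$D^{1/3+o(1)}$ is necessary and sufficient to approximate the extreme
eigenvector. Our lower bounds assume no ansatz. That stability can obstruct
optimization is a familiar idea for spin glasses~\cite{GJW}. We implement it
with an oscillator representation whose planar limit was solved by Iizuka and
Polchinski~\cite{IP}, and whose finite-size SYK form was developed by Basu,
Kothari and Midha~\cite{BKM} to locate the ground state energy. The additional
step needed here is to control a gauge invariant quantity, which requires
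separating the bra of an arbitrary pure state from its ket.

{\it Energy and susceptibility of arbitrary states:---}Consider an ensemble
\begin{align}
H=\sum_\alpha J_\alpha V_\alpha,\qquad \sum_\alpha V_\alpha^2=1,
\label{eq:ensemble}
\end{align}
with fixed Hermitian $D\times D$ matrices $V_\alpha$ and independent standard
real Gaussians $J_\alpha$. We write $\E$ for the ensemble average. If the
$\sqrt D\,V_\alpha$ form an orthonormal basis of the Hermitian matrices, this
is the GUE with weight $e^{-\frac D2\tr H^2}$ used in Ref.~\cite{UFL}. Its
lower edge lies at $-E_0=-2$.

A \emph{family of states} is any measurable map
$J\mapsto P(J)=|\psi\rangle\langle\psi|$ into the rank one projectors. Its
mean energy above the edge and its mean FS are
\begin{align}
\epsilon[P]=E_0+\E\tr PH,\quad
g[P]=\tfrac12\sum_\alpha\E\tr(\partial_\alpha P)^2,
\end{align}
where $\partial_\alpha=\partial/\partial J_\alpha$, and $g[P]=\infty$ unless
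$P$ has square integrable weak derivatives. Here
$\frac12\tr(\partial_\alpha P)^2=\langle\partial_\alpha\psi|\partial_\alpha
\psi\rangle-|\langle\psi|\partial_\alpha\psi\rangle|^2$ is a diagonal element
of the quantum geometric tensor. Thus $g[P]$ is the FS under
$H\to H+\lambda H'$, averaged over $H$ and an independent copy $H'$. This is
the perturbation of Ref.~\cite{UFL}. No global choice of phase for $\psi$ is
assumed, so the Berry curvature is unrestricted. We want to compute
\begin{align}
g_*(\epsilon)=\inf\{g[P]:\ \epsilon[P]\le\epsilon\}.
\end{align}

{\it Oscillators:---}Let $\cF$ be the Hilbert space of matrix valued
functions $X(J)$, with inner product $(X,Y)=\E\tr X^\dagger Y$ and norm
$\|X\|$. The adjoint of $\partial_\alpha$ is
$\partial_\alpha^\dagger=J_\alpha-\partial_\alpha$. The number operator
$\cN=\sum_\alpha\partial_\alpha^\dagger\partial_\alpha$ has eigenspaces
$\cF_n$, spanned by Hermite polynomials of degree $n$, and $X_n$ denotes the
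component of $X$ in $\cF_n$. A family of states is a unit vector in $\cF$,
with
\begin{align}
\epsilon[P]=E_0+(P,HP),\qquad 2g[P]=(P,\cN P).
\label{eq:forms}
\end{align}
Define left and right annihilation operators by
\begin{align}
LX=\sum_\alpha V_\alpha\,\partial_\alpha X,\qquad
RX=\sum_\alpha(\partial_\alpha X)V_\alpha .
\end{align}
They lower the degree by one and are exchanged by the reflection
$X\mapsto X^\dagger$, which fixes $P$. We have $HX=(L+L^\dagger)X$,
$XH=(R+R^\dagger)X$, and
\begin{align}
[L,R]=0,\quad [L,R^\dagger]=\Phi,\quad
\Phi X\equiv\sum_\alpha V_\alpha XV_\alpha .
\label{eq:LR}
\end{align}
The ensembles of interest satisfy, for some $0\le q<1$ and small $\eta$,
\begin{align}
-\eta\cN\le\cE\le\eta\cN,\quad
\cE\equiv LL^\dagger-qL^\dagger L-1 ,
\label{eq:qosc}
\end{align}
and we then put $E_0=2/\sqrt{1-q}$. The GUE has $q=0$ and $\eta=1/D$. The SYK
model with $N$ Majorana fermions and $p$-body interactions ($N,p$ even) has
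$\eta\to0$ in the double-scaling limit $e^{-2p^2/N}\to q\in(0,1)$. Both
statements are verified in the end matter.

{\it The limit of rigidity:---}Our first result holds at every finite $D$.

\medskip\noindent{\bf Theorem 1.} {\it Let $-a=-2.338\ldots$ be the first
zero of the Airy function and $\kappa=2(a/3)^{3/2}=1.376\ldots$. For the GUE,
every family of states obeys
\begin{align}
\Big(\epsilon[P]+\frac{2g[P]}{D}\Big)\Big(2g[P]+\frac32\Big)^2\ge\kappa^2 .
\label{eq:uncertainty}
\end{align}
Moreover, let $\epsilon_2=(\E\tr P(H+2)^2)^{1/2}$ and
$J^\lambda=(J+\lambda J')/\sqrt{1+\lambda^2}$, with $J'$ an independent copy
of $J$ and $0<\lambda\le1$. Then, with an absolute constant $C$ and without
any regularity of $P$,
\begin{align}
\E\tr P(J)P(J^\lambda)\le C\,\frac{\epsilon_2+D^{-2/3}}{\lambda^4}.
\label{eq:fidelity}
\end{align}}

Distinguishing the cases $2g\ge D^{1/3}$ and $2g<D^{1/3}$ in
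Eq.~\eqref{eq:uncertainty}, we find for $\epsilon\ge0$
\begin{align}
2g_*(\epsilon)+\tfrac32\ge(\epsilon+D^{-2/3})^{-1/2}.
\end{align}
Every family at the energies of the UFL therefore has mean FS at least of
order $D^{1/3}$. Equation~\eqref{eq:fidelity} shows that this cost cannot be
hidden in rare, sudden jumps. If $\epsilon_2=O(D^{-2/3})$, the state is lost
with high probability once $\lambda\gg D^{-1/6}$.

The mechanism is simple. By Eq.~\eqref{eq:qosc}, $L^\dagger$ has norm at most
$\sqrt{1+n/D}\le1+n/(2D)$ on $\cF_n$. For $X$ with $(X,\cN X)<\infty$, put
$c_n=\|X_n\|$ and $c_{-1}=0$. Then
$|(X,HX)|\le\sum_n(2+n/D)c_nc_{n+1}$, and hence
\begin{align}
K(c)&\equiv\sum_{n\ge0}(c_n-c_{n-1})^2\nonumber\\
&\le(X,(H+2)X)+(X,\cN X)/D .
\label{eq:kinetic}
\end{align}
The energy above the edge thus controls the kinetic energy of a particle on
the half line of Hermite degrees, whose mean position is $2g$. Such a
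particle cannot be both slow and close to the wall. Quantitatively, every
unit vector with $c_n\ge0$ satisfies
\begin{align}
K(c)\Big(\sum_n nc_n^2+\frac32\Big)^2\ge\kappa^2 .
\label{eq:halfline}
\end{align}
Taking $X=P$ gives Eq.~\eqref{eq:uncertainty}. The constant $\kappa$ is known
from the number--phase uncertainty relation~\cite{Phase}. We prove
Eqs.~\eqref{eq:halfline} and \eqref{eq:fidelity} in the supplemental
material.

{\it The optimal states:---}Outside the UFL window this argument loses exactly
a factor of two. Our main result is the following.

\medskip\noindent{\bf Theorem 2.} {\it For the GUE, if $\epsilon\to0$ and
$D^{2/3}\epsilon\to\infty$, then
\begin{align}
g_*(\epsilon)=\frac{\kappa+o(1)}{\sqrt\epsilon}.
\label{eq:main}
\end{align}}

The optimum is approached by the states $\psi\propto\varphi((H+2)/\epsilon)v$,
where $v$ is any fixed nonzero vector and $\varphi$ is a regularization of
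\begin{align}
y\mapsto\int_0^\infty dx\,\mathrm{Ai}\big(\sqrt{3/a}\,x-a\big)\,
\frac{\sin(x\sqrt y)}{\sqrt y}.
\end{align}
In terms of the number $k\simeq\frac{2}{3\pi}D\epsilon^{3/2}$ of levels below
$\epsilon$, Eq.~\eqref{eq:main} reads $g_*\approx0.82\,(D/k)^{1/3}$. An
eigenstate at that energy has FS of order
$D\epsilon\sim D^{1/3}k^{2/3}$~\cite{UFL}, and so misses the optimum by a
factor of order $k$. For $k\gg1$ the optimal superposition is parametrically
more rigid than the ground state, although most of its components are far
less so.

The factor of two arises because $P$ contains both a ket and a bra. To lower
the energy of the ket one must attach a long string of creation operators
$L^\dagger$, and the bra needs its own string of $R^\dagger$. Their degrees
add, unless a single string runs from one side to the other and serves both.
Such shared strings are built on the identity matrix, and we show that a
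matrix of rank one has little overlap with them: up to degree $m$, their total
weight in $P$ is $O(m^3/D)$. At the relevant degree $m\sim\epsilon^{-1/2}$
this is $O(1/k)$, which is small precisely outside the UFL window. The full
proof is given in the supplemental material.

{\it Wormhole length:---}We now turn to the gravitational meaning of the half
line. The double-scaled SYK model is solved by chord states $|n\rangle$,
$n\ge0$, with $\hat n|n\rangle=n|n\rangle$ and transfer
matrix~\cite{Berkooz}
\begin{align}
T|n\rangle=\sqrt{[n+1]}\,|n+1\rangle+\sqrt{[n]}\,|n-1\rangle ,
\end{align}
where $[n]=1+q+\dots+q^{n-1}$. The spectrum of $T$ is $[-E_0,E_0]$. Define,
with the infimum taken over unit vectors,
\begin{align}
n_q(\epsilon)=\inf\{\langle c|\hat n|c\rangle:\
E_0+\langle c|T|c\rangle\le\epsilon\}.
\end{align}

\noindent{\bf Theorem 3.} {\it Fix $0\le q<1$ and $\epsilon>0$. Along any
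sequence of ensembles \eqref{eq:ensemble} satisfying Eq.~\eqref{eq:qosc} with
$\eta\to0$, and in particular for the GUE and for double-scaled SYK,
\begin{align}
g_*(\epsilon)\longrightarrow n_q(\epsilon).
\end{align}}

The variational problem on the right is the ground state problem for
$T+\mu\hat n$, with a Lagrange multiplier $\mu>0$. For $q=0$ it is the Bessel
function problem of Ref.~\cite{IP}. For $q\to1$ near the edge, $T$ becomes the
Hamiltonian of Jackiw-Teitelboim gravity, and $|\ln q|\,\hat n$ becomes, up to
an additive constant, the length of the wormhole joining its two
boundaries~\cite{Lin,Rabinovici}. We use that dictionary only for
interpretation.

Miyaji {\it et al.}~\cite{Miyaji} proposed that FS is dual to the volume of a
maximal spatial slice, which in two dimensions is a length. The dependence of
black hole states on their couplings was studied further in
Ref.~\cite{AlmheiriLin}. Theorem 3 establishes a variational form of the
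volume relation in a microscopic model: the least FS compatible with a given
energy is the least length compatible with it, with coefficient one when
length is counted in chords.

{\it Discussion:---}The scale $D^{1/3}$ was obtained in Ref.~\cite{UFL} from
the statistics of individual levels. We have shown that in the GUE it bounds
every pure state that stays equally close to the edge. It is the endpoint of
the trade-off $\epsilon g_*^2\simeq\kappa^2$, reached where the optimum
$\epsilon^{-1/2}$ meets the eigenstate value $D\epsilon$. This gives the UFL a
variational meaning, as the range of energies in which eigenstates are within
a constant factor of optimal rigidity. At fixed energy above the edge, on the
other hand, the same variational principle governs the GUE and double-scaled
SYK, although the latter has far fewer couplings than states.

Inside the UFL window we have determined only the order of magnitude.
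Theorems 1 and 2 show that $g_*(xD^{-2/3})$ is of order $D^{1/3}$ for every
sufficiently large fixed $x$, but they do not give the crossover function of
$x$. Non-Gaussian matrix ensembles, mixed states, and uniformity of Theorem 3
as $q\to1$ are also left open.

\appendix
\onecolumngrid

\section{Chord description of the optimal states}

We here verify Eq.~\eqref{eq:qosc} and prove Theorem 3. The commutation
relations $[\partial_\alpha,\partial_\beta^\dagger]=\delta_{\alpha\beta}$ give
\begin{align}
(X,\cE X)=\sum_{\alpha,\beta}
\big(\partial_\beta X,(V_\alpha V_\beta-qV_\beta V_\alpha)\,\partial_\alpha X\big).
\label{eq:Eform}
\end{align}
For the GUE take $q=0$ and put
$y_{ijkl}=\sqrt D\sum_\alpha(V_\alpha)_{ij}\,\partial_\alpha X_{kl}$.
Orthonormality gives $\E\sum|y_{ijkl}|^2=(X,\cN X)$, while
Eq.~\eqref{eq:Eform} equals $D^{-1}\E\sum\overline{y_{kjil}}\,y_{ijkl}$. The
Cauchy--Schwarz inequality yields $\eta=1/D$.

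For SYK we follow the reduction of Ref.~\cite{BKM}. Here $\alpha$ runs over
the $p$-subsets of $\{1,\dots,N\}$ and
$V_\alpha=\binom Np^{-1/2}\Gamma_\alpha$, where the $\Gamma_\alpha$ are
Hermitian unitaries with
$\Gamma_\alpha\Gamma_\beta=(-1)^{|\alpha\cap\beta|}\Gamma_\beta\Gamma_\alpha$.
Equation~\eqref{eq:Eform} is then the quadratic form of the matrix
$\binom Np^{-1}[(-1)^{|\alpha\cap\beta|}-q]$ in the vectors
$\Gamma_\alpha\partial_\alpha X$, so we may take $\eta$ to be the norm of this
matrix. Its eigenvalue on the constant vector tends to zero, because
$|\alpha\cap\beta|$ for uniform $\beta$ is asymptotically Poisson with mean
$\lim p^2/N$. On the orthogonal complement it agrees with
$\binom Np^{-1}(-1)^{|\alpha\cap\beta|}$, which has Frobenius norm one and
commutes with permutations of the fermions. That complement splits into
irreducible representations of dimensions $\binom Nj-\binom N{j-1}\ge N-1$,
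where $1\le j\le p\le N/4$. All remaining eigenvalues are therefore at most
$(N-1)^{-1/2}$ in modulus, and $\eta\to0$.

We need two general estimates. First, $\sum_\alpha V_\alpha^2=1$ implies
$\|LX\|^2\le(X,\cN X)$. Thus $L$, $R$, their adjoints and multiplication by
$H$ are bounded on each $\cF_n$, uniformly in the ensemble. Second, apply
Eq.~\eqref{eq:qosc} to $X=(\sum_\alpha x_\alpha J_\alpha)Y$, with $x$ a real
unit vector and $Y$ a constant matrix. This gives
$(1-q)\|\sum_\alpha x_\alpha V_\alpha\|_{\rm op}^2\le\eta$. Treating real and
imaginary parts separately, we obtain for all unit vectors $u,v$
\begin{align}
\sum_\alpha|\langle u|V_\alpha|v\rangle|^2\le\sigma^2\equiv\frac{2\eta}{1-q}.
\label{eq:sigma}
\end{align}
Consequently $\Phi(|u\rangle\langle v|)$ has operator norm at most $\sigma^2$
and trace norm at most one, hence Hilbert--Schmidt norm at most $\sigma$. By
the singular value decomposition,
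\begin{align}
\|\Phi Y\|_{\rm HS}\le\sigma\|Y\|_{\rm tr}
\label{eq:PhiSmall}
\end{align}
for every matrix $Y$. Being a unital quantum channel, $\Phi$ is also a
contraction on $\cF$.

Finally, admitting mixed chord states does not change $n_q$. Indeed, if a
density matrix has diagonal entries $c_n^2$ with $c_n\ge0$, the vector
$\sum_n(-1)^nc_n|n\rangle$ has the same mean $\hat n$ and no larger energy. It
follows that $n_q$ is convex. It is finite, and hence continuous, on
$\epsilon>0$.

\subsection{Separating bra and ket}

Take a sequence of families with $\epsilon[P]\le\epsilon$ and
$g[P]\to g_\infty<\infty$, one for each ensemble. We show that
$g_\infty\ge n_q(\epsilon)$.

Call a bounded sequence $X$ in the spaces $\cF$ \emph{thin} if, for every
$\theta>0$, there is a $C_\theta$ such that each member lies within distance
$\theta$ of a function whose trace norm is at most $C_\theta$ for all $J$. By
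Eq.~\eqref{eq:PhiSmall}, a thin sequence satisfies
$\|\Phi X\|\le\theta+C_\theta\sigma$ for every $\theta$, and so
$\|\Phi X\|\to0$. Thin sequences form a linear space that contains $P$ and is
closed under uniform limits.

By Mehler's formula~\cite{Janson}, $e^{-\cN}$ averages over the argument of a
function, so it preserves thinness. The projection onto $\cF_n$ does so too,
because by the Weierstrass theorem it is a norm limit of polynomials in
$e^{-\cN}$, uniformly in the ensemble. Now let $X$ be thin and of fixed
degree. Then $e^{isH}X$ is thin, and
\begin{align*}
\|HX-(e^{isH}X-X)/(is)\|\le |s|\,\|H^2X\|/2\le C|s| .
\end{align*}
So $HX$ is thin, and so are its homogeneous components $LX$ and $L^\dagger X$.
The same holds on the right. We conclude that $WP_n$ is thin for every $n$ and
every word $W$ in $L,L^\dagger,R,R^\dagger$.

Pass to a subsequence along which all inner products of these countably many
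vectors converge. Dividing their span by the null vectors and completing gives
a graded Hilbert space $\cG=\bigoplus_n\cG_n$. The four operators act on it,
boundedly in each degree, and Eqs.~\eqref{eq:LR} and \eqref{eq:qosc} become
\begin{align}
LL^\dagger-qL^\dagger L=RR^\dagger-qR^\dagger R=1,\qquad
[L,R]=[L,R^\dagger]=0 .
\end{align}
This is the two-sided chord algebra of Ref.~\cite{LinStanford} with the two
sides decoupled.

Since $LL^\dagger\ge1$, the range of $L^\dagger$ is closed in each degree, and
$\cG_n=(\cG_n\cap\ker L)\oplus L^\dagger\cG_{n-1}$. For $x\in\ker L$ we have
$LL^{\dagger j}x=[j]L^{\dagger(j-1)}x$. Induction on the degree gives the
orthogonal decomposition $\cG=\bigoplus_jL^{\dagger j}\ker L$. The space
$\ker L$ is invariant under $R$ and $R^\dagger$, and decomposes in the same
way. Hence
\begin{align}
\cG=\bigoplus_{j,k\ge0}L^{\dagger j}R^{\dagger k}(\ker L\cap\ker R)
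\cong\ell^2\otimes\ell^2\otimes(\ker L\cap\ker R).
\end{align}
Here $L+L^\dagger$ acts as $T$ on the first factor, $R+R^\dagger$ acts as $T$
on the second, and $\cN\ge\hat n_1+\hat n_2$.

Let $P_\infty\in\cG$ be the vector whose components are the classes of the
$P_n$. Because $(P,\cN P)$ is bounded, degrees above $m$ contribute $O(1/m)$
to $\|P\|^2$ and $O(m^{-1/2})$ to $(P,HP)=(P,PH)$. Thus $P_\infty$ is a unit
vector, and its reduced state on each of the two chord factors has energy at
most $\epsilon$ above $-E_0$. Fatou's lemma now gives
$2g_\infty\ge(P_\infty,\cN P_\infty)\ge2n_q(\epsilon)$, as claimed.

\subsection{Matching states}

By continuity of $n_q$, there are finitely supported real unit vectors $c$
with $E_0+\langle c|T|c\rangle<\epsilon$ and $\langle c|\hat n|c\rangle$
arbitrarily close to $n_q(\epsilon)$. Add a small imaginary part to $c_0$ and
normalize again. Let $p_n$ be the real polynomials with
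$p_n(T)|0\rangle=|n\rangle$, and put $f=\sum_nc_np_n$. Since $p_0=1$, we have
$|f|\ge\tau\equiv|\mathrm{Im}\,c_0|>0$ on the real axis. For a fixed unit
vector $v$, set $\Psi=f(H)v$ and $\psi=\Psi/|\Psi|$.

The operator $L$ acts column by column, so Eq.~\eqref{eq:qosc} also holds for
vector valued functions. Put $e_n=L^{\dagger n}v/\sqrt{[1]\cdots[n]}$. As
$Lv=0$, induction gives $Le_n=\sqrt{[n]}\,e_{n-1}+O(\eta)$. Hence
$\|e_n\|=1+O(\eta)$ and $\Psi=\sum_nc_ne_n+O(\eta)$, with an error of bounded
degree. Therefore
\begin{align}
\E|\Psi|^2\to1,\qquad \E\langle\Psi|H|\Psi\rangle\to\langle c|T|c\rangle,
\qquad \E\sum_\alpha|\partial_\alpha\Psi|^2\to\langle c|\hat n|c\rangle .
\label{eq:unnormalized}
\end{align}

It remains to divide by $|\Psi|^2$, a fixed linear combination of the moments
$\langle v|H^r|v\rangle$. By Eq.~\eqref{eq:sigma}, the gradient of such a
moment has length at most $\sigma\sum_{s<r}|H^sv|\,|H^{r-1-s}v|$, and
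$\E|H^sv|^4\le\E|H^{2s}v|^2=O(1)$. The Gaussian Poincar\'e inequality gives
$|\Psi|^2\to1$ in $L^2$. Since $|\Psi|\ge\tau$, also $|\Psi|^{-2}\to1$ in
$L^2$.

The other two integrands in Eq.~\eqref{eq:unnormalized} are bounded in $L^2$.
The first is again a combination of moments. The second is a nonnegative
Gaussian polynomial of bounded degree and bounded mean, and the $L^1$ and
$L^2$ norms of such polynomials are equivalent, with constants depending only
on the degree~\cite{Janson}. Using
$\frac12\tr(\partial_\alpha P)^2\le|\partial_\alpha\Psi|^2/|\Psi|^2$, we obtain
$\lim\epsilon[P]<\epsilon$ and $\limsup g[P]\le\langle c|\hat n|c\rangle$.
This proves Theorem 3.

\section{Supplemental Material to ``The optimal rigidity of low-energy
states''}

We here complete the proof of Theorem 1 and prove Theorem 2. Throughout, $H$
is drawn from the GUE. We use three published facts, in which $C$ and
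$\gamma>0$ are absolute constants.

\begin{enumerate}
\item[(i)] $\Pr(\|H\|_{\rm op}\ge2+t)\le Ce^{-\gamma Dt^{3/2}}$ for all
$t>0$~\cite{Aubrun}.
\item[(ii)] The expected number of eigenvalues in any interval differs from
$D$ times its semicircle measure by at most $C$~\cite{GT}.
\item[(iii)] The number of eigenvalues in an interval is distributed as a sum
of independent Bernoulli variables~\cite{HKPV}.
\end{enumerate}

\subsection{The half line}

For $0<b\le\infty$, let $a_b$ be the bottom of the spectrum of
$-d^2/dx^2+\min(x,b)$ on $x>0$, with a Dirichlet condition at $0$. Then
$a_\infty=a$, with ground state $\mathrm{Ai}(x-a)$. Also $a_b\uparrow a$ as
$b\to\infty$. Indeed, approximate minimizers are bounded in $H^1$ and have
mass $O(1/x)$ beyond any $x\le b$. A subsequence therefore converges in $L^2$,
and lower semicontinuity applies.

\medskip\noindent{\bf Lemma 1.} {\it Let $c_n\ge0$, $\sum_{n\ge0}c_n^2=1$ and
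$K=K(c)$. For all $s>0$,
\begin{align}
K+s^3\Big(1+\sum_n\min(n,b/s)\,c_n^2\Big)\ge a_b\,s^2\,(1-K/6).
\label{eq:lemma1}
\end{align}}

{\it Proof.} Let $u$ be piecewise linear with $u(0)=0$ and $u(n+1)=c_n$. Then
$\int u'^2=K$ and $\int u^2=1-K/6$. By convexity, $u^2$ is at most the linear
interpolation of the values $c_n^2$. Since $W(x)=\min(x,b/s)$ is concave, this
gives $\int Wu^2\le\sum_nW(n+1)c_n^2\le1+\sum_nW(n)c_n^2$. Rescaling the
definition of $a_b$ gives $\int u'^2+s^3\int Wu^2\ge a_bs^2\int u^2$.
\hfill$\square$
\medskip

Take $b=\infty$, write $\bar n=\sum_nnc_n^2$, and optimize over $s$. The
result is
\begin{align*}
\sqrt K\,(\bar n+1)\ge\kappa(1-K/6)^{3/2}\ge\kappa-\kappa K/4
\ge\kappa-\sqrt K/2,
\end{align*}
where the last step uses $K\le2$ and $\kappa<\sqrt2$. This is
Eq.~\eqref{eq:halfline}.

\subsection{Finite perturbations}

By Mehler's formula, the left side of Eq.~\eqref{eq:fidelity} equals
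$\sum_ne^{-tn}\|P_n\|^2$, with $t=\frac12\ln(1+\lambda^2)\ge\lambda^2/3$. Let
$m=\lceil D^{1/3}\rceil$, $\chi(n)=\max(1-n/m,0)$ and $X=\chi(\cN)P$. Since $H$
only couples adjacent degrees,
\begin{align*}
(X,(H+2)X)=\mathrm{Re}\,(\chi(\cN)^2P,(H+2)P)
-\sum_{n}\big(\chi(n)-\chi(n+1)\big)^2\,\mathrm{Re}\,(P_{n+1},L^\dagger P_n)
\le\epsilon_2+\frac{2}{m^2}.
\end{align*}
All degrees in $X$ are below $D^{1/3}$. For $c_n=\|X_n\|$,
Eq.~\eqref{eq:kinetic} therefore gives $K(c)\le\epsilon_2+3D^{-2/3}$. The
Cauchy--Schwarz inequality gives $c_n^2\le(n+1)K(c)$, so that
$\|P_n\|^2\le4(n+1)K(c)$ for $n\le m/2$. Hence
\begin{align*}
\sum_ne^{-tn}\|P_n\|^2\le\frac{4K(c)}{(1-e^{-t})^2}+e^{-tm/2}
\le C\,\frac{\epsilon_2+D^{-2/3}}{t^2}.
\end{align*}
This completes the proof of Theorem 1.

\subsection{The sharp lower bound}

The spaces $\cF_n$ have finite, nondecreasing dimension. Polar decomposition
in each degree gives an isometry $S$ of $\cF$ that raises the degree by one
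and satisfies $L^\dagger=S(LL^\dagger)^{1/2}$. By Eq.~\eqref{eq:qosc},
\begin{align}
\|(L^\dagger-S)|_{\cF_n}\|\le n/D .
\label{eq:polar}
\end{align}
The projections $Q_j=S^jS^{\dagger j}$ decrease with $j$, commute with $\cN$,
and vanish on $\cF_n$ for $j>n$. The operator $\ell=\sum_{j\ge1}Q_j$ measures
the length of the string attached to the ket. It has spectral projections
$Q_j-Q_{j+1}$, is raised by one under $S$, and satisfies $\ell\le\cN$. For
pure states this last inequality improves by a factor of two.

\medskip\noindent{\bf Lemma 2.} {\it There is an absolute constant $C$ such
that, for every family of states and every integer $1\le m\le D^{1/3}$,
\begin{align}
(P,\min(\ell,m/2)P)\le g[P]+Cm^4/D .
\end{align}}

{\it Proof.} In Steps 1 and 2, all operator norms are needed only in degrees
at most $3m$. There $\|\cE\|\le3m/D$, and products of $O(m)$ factors
$L,L^\dagger,R,R^\dagger$ have norm $O(1)$. Telescoping
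$LL^\dagger=1+\cE$ and Eq.~\eqref{eq:polar} gives, for $j\le m$,
\begin{align}
L^jL^{\dagger j}=1+O(m^2/D),\qquad Q_j=L^{\dagger j}L^j+O(m^2/D).
\label{eq:telescoping}
\end{align}
For the GUE, $\Phi X=D^{-1}(\tr X)\,1$ is the orthogonal projection onto
functions $\phi(J)\,1$. On such functions $L^\dagger$ and $R^\dagger$ agree.
If $X=\phi\,1$ has degree $n$, then
$\|LX\|^2=D^{-1}\sum_\alpha\E|\partial_\alpha\phi|^2=n\|X\|^2/D^2$. Together
with $[L,R]=0$, this gives
\begin{align}
R^{\dagger k}\Phi=L^{\dagger k}\Phi,\qquad \Phi R^k=\Phi L^k,\qquad
L\Phi,\ \Phi L^\dagger,\ \Phi R^\dagger=O(\sqrt m/D).
\label{eq:PhiRules}
\end{align}

\emph{Step 1: the two strings overlap only through the identity matrix.} Let
$Q_k'$ be the reflection of $Q_k$ under $X\mapsto X^\dagger$. Fix $n\le m$ and
$j,k\ge1$ with $j+k=n+1$. We claim that
\begin{align}
|(Q_jP_n,Q_k'P_n)|\le w_n+C\frac{m^3}{D}\|P_n\|^2,\qquad
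w_n\equiv\sum_{r=0}^n\|\Phi L^rP_n\|^2 .
\label{eq:overlap}
\end{align}
By Eq.~\eqref{eq:telescoping}, it suffices to estimate
$(L^jP_n,L^jR^{\dagger k}R^kP_n)$. Equations~\eqref{eq:LR} and
\eqref{eq:PhiRules} give
\begin{align*}
[L,R^{\dagger k}]=\sum_{i=0}^{k-1}R^{\dagger i}\,\Phi\,R^{\dagger(k-1-i)}
=L^{\dagger(k-1)}\Phi+O(m^{3/2}/D).
\end{align*}
The vector $R^kP_n$ has degree $j-1$ and is annihilated by $L^j$. Therefore
\begin{align*}
L^jR^{\dagger k}R^kP_n
=\sum_{i=0}^{j-1}L^i\,[L,R^{\dagger k}]\,L^{j-1-i}R^kP_n
=\sum_{i=0}^{j-1}L^iL^{\dagger(k-1)}\,\Phi L^{n-i}P_n
+O(m^{5/2}/D)\|P_n\| .
\end{align*}
For $i\ge k$, Eqs.~\eqref{eq:telescoping} and \eqref{eq:PhiRules} give
$L^iL^{\dagger(k-1)}\Phi=O(m^2/D)$. For $i<k$ we may replace
$L^iL^{\dagger(k-1)}$ by $L^{\dagger(k-1-i)}$, with the same error. The inner
product of the resulting term with $L^jP_n$ is $\|\Phi L^{n-i}P_n\|^2$. Summing
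over $i$ proves Eq.~\eqref{eq:overlap}.

\emph{Step 2: shared strings have small weight.} We claim that
\begin{align}
\sum_{n\le m}w_n\le Cm^3/D .
\label{eq:shared}
\end{align}
Let $\Lambda$ project onto degrees at most $m$, and put $A_r=\Lambda\Phi L^r$.
The left side of Eq.~\eqref{eq:shared} is at most $\sum_{r\le m}\|A_rP\|^2$.
With $H$ acting by left multiplication, $H=L+L^\dagger$ gives
\begin{align*}
A_{r+1}=A_rH-A_{r-1}-B_r,\qquad
A_{-1}=0,\quad B_0=\Lambda\Phi L^\dagger,\quad B_r=A_{r-1}\cE\ \ (r\ge1).
\end{align*}
No domain question arises, since the adjoints of these identities act on
polynomials. Let $U_r$ be the Chebyshev polynomials defined by $U_0=1$, $U_1=x$
and $U_{r+1}=xU_r-U_{r-1}$, and put $Y_r=U_r(H)P$. Solving the recursion gives
\begin{align}
A_rP=A_0Y_r-\sum_{s=0}^{r-1}B_sY_{r-1-s}.
\label{eq:Duhamel}
\end{align}
We have $|U_r(x)|\le(r+1)\exp(r\sqrt{\max(|x|-2,0)})$. Fact (i) and
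$m\le D^{1/3}$ then imply $\|Y_r\|^2\le Cm^2$ for $r\le m$. Since $Y_r(J)$ has
rank at most one, $|\tr Y_r|\le\|Y_r\|_{\rm HS}$, and so
$\|A_0Y_r\|^2\le\|Y_r\|^2/D$. This is where purity enters. The first term of
Eq.~\eqref{eq:Duhamel} thus has square sum $O(m^3/D)$ over $r\le m$.

The second term is a convolution. By Parseval's identity, its square sum is at
most
\begin{align}
\sup_{|z|=1}\Big\|\sum_{s<m}z^sB_s\Big\|^2\ \sum_{r<m}\|Y_r\|^2 .
\label{eq:Parseval}
\end{align}
Equations~\eqref{eq:telescoping} and \eqref{eq:PhiRules} give
$A_sA_s^\dagger=O(1)$, and $A_sA_{s'}^\dagger=O(m^2/D)$ for $s\ne s'$. Hence
$\|\sum_{s<m-1}z^sA_s\|^2\le C(m+m^4/D)\le Cm$. These $A_s$ vanish on degrees
above $2m$, and $\cE$ preserves the degree. It follows that
$\|\sum_{s<m}z^sB_s\|\le Cm^{3/2}/D$. Expression~\eqref{eq:Parseval} is
therefore $O(m^6/D^2)$, which proves Eq.~\eqref{eq:shared}.

\emph{Step 3: the lengths add.} For projections $Q,Q'$, expanding
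$\|x-Qx-Q'x\|^2\ge0$ gives
$\|Qx\|^2+\|Q'x\|^2\le\|x\|^2+2|(Qx,Q'x)|$. Since $P_n$ is Hermitian,
$\|Q_k'P_n\|=\|Q_kP_n\|$. For $n\le m$, Step 1 therefore yields
\begin{align*}
2(P_n,\ell P_n)=\sum_{j=1}^n\big(\|Q_jP_n\|^2+\|Q'_{n+1-j}P_n\|^2\big)
\le n\|P_n\|^2+2mw_n+C\frac{m^4}{D}\|P_n\|^2 .
\end{align*}
For $n>m$ we simply have $2\min(\ell,m/2)\le n$. Summing over $n$ and using
Eqs.~\eqref{eq:forms} and \eqref{eq:shared} proves the lemma.
\hfill$\square$
\medskip

Now let $\epsilon\to0$ with $D\epsilon^{3/2}\to\infty$, and consider families
with $\epsilon[P]\le\epsilon$. We may assume $g[P]\le2\kappa/\sqrt\epsilon$.
Put $c_j=\|(Q_j-Q_{j+1})P\|$ for $j\ge0$. This is a unit vector, and
$|(P,SP)|\le\sum_jc_jc_{j+1}$. Equation~\eqref{eq:polar} gives
$|(P,(H-S-S^\dagger)P)|\le4g[P]/D$. Consequently
\begin{align*}
K(c)\le\epsilon+4g[P]/D=(1+o(1))\,\epsilon .
\end{align*}
Fix $b<\infty$, and take $s=\sqrt{3\epsilon/a}$ and $m=\lceil2b/s\rceil$. Then
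$m^3/D\to0$, so Lemma 2 gives
$\sum_j\min(j,b/s)c_j^2\le g[P]+o(\epsilon^{-1/2})$. Inserting both estimates
into Eq.~\eqref{eq:lemma1}, we find
\begin{align*}
\liminf\sqrt\epsilon\,g[P]\ge(3a_b/a-1)\,(a/3)^{3/2}.
\end{align*}
As $b\to\infty$ the right side tends to $\kappa$. This is the lower bound in
Theorem 2.

\subsection{States approaching the bound}

The normalized function $u\propto\mathrm{Ai}(\sqrt{3/a}\,x-a)$ has
$\int u'^2=1$ and $\int xu^2=\kappa$, by the virial theorem. Dilating slightly
and approximating, we choose instead a real $u\in C_c^\infty(0,\infty)$ with
$\int u^2=1$, $\int u'^2<1$, and $\int xu^2$ as close to $\kappa$ as desired.
Define
\begin{align*}
s_x(y)=\frac{\sin(x\sqrt y)}{\sqrt y},\qquad
\varphi_0(y)=\int_0^\infty u(x)s_x(y)\,dx,\qquad
d\nu=\frac{\sqrt y}{\pi}\,dy\quad(y>0).
\end{align*}
Write $\varphi[y,y']=(\varphi(y)-\varphi(y'))/(y-y')$ for divided differences,
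extended continuously to $y=y'$. A Laplace transform in $x$ shows that
$s_x[y,y']=-\int_0^xs_t(y)s_{x-t}(y')\,dt$. Hence
$\varphi_0[y,y']=-\iint_{t,t'>0}u(t+t')s_t(y)s_{t'}(y')\,dt\,dt'$. The
Plancherel theorem for the sine transform now gives
\begin{align}
\int\varphi_0^2\,d\nu=1,\qquad \int y\,\varphi_0^2\,d\nu=\int u'^2,\qquad
\iint\varphi_0[y,y']^2\,d\nu\,d\nu=\int xu^2 .
\label{eq:Plancherel}
\end{align}

Let $\zeta$ be a smooth real function equal to $0$ on $y\le-1$ and to $1$ on
$y\ge0$. Put $\omega(y)=1/(1+y^2)$, fix a small $\tau>0$, and set
\begin{align*}
\varphi=\zeta\varphi_0+i\tau\omega,\qquad
\Psi=\varphi\big((H+2)/\epsilon\big)v,\qquad \psi=\Psi/|\Psi| .
\end{align*}
The function $\varphi_0$ and its derivative decay rapidly as $y\to+\infty$.
With constants depending on $u$ and $\tau$, we therefore have
$\tau\omega\le|\varphi|\le C\omega$ and $|\varphi'|\le C\omega$. This implies
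$|\varphi[y,y']|^2\le C\omega(y)\omega(y')$. To see it, suppose $|y|\le|y'|$,
and use the bound on $\varphi'$ if $|y-y'|\le(1+|y'|)/2$ and the bound on
$\varphi$ otherwise.

The family $\psi$ is smooth. By unitary invariance, $\epsilon[P]$ and $g[P]$ do
not depend on $v\ne0$. We may thus compute them by also averaging over a
standard complex Gaussian $v$, whose weights $|v_i|^2$ in the eigenbasis of
$H$ are independent exponential variables of mean one. Let $y_i$ be the
eigenvalues of $(H+2)/\epsilon$, and put
\begin{align*}
M=D\epsilon^{3/2},\qquad \nu_D=\frac1M\sum_i\delta_{y_i},\qquad
\tilde\nu_D=\frac1M\sum_i|v_i|^2\delta_{y_i},\qquad
Z=\int|\varphi|^2d\tilde\nu_D .
\end{align*}
In the eigenbasis,
$(\partial_\alpha\Psi)_i=\epsilon^{-1}\sum_j\varphi[y_i,y_j](V_\alpha)_{ij}v_j$
and $\sum_\alpha(V_\alpha)_{ij}\overline{(V_\alpha)_{ij'}}=\delta_{jj'}/D$. It
follows that
\begin{align}
\frac{\epsilon[P]}{\epsilon}=\E\,\frac1Z\int y|\varphi|^2d\tilde\nu_D,\qquad
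\sqrt\epsilon\,g[P]\le\E\,\frac1Z\iint|\varphi[y,y']|^2\,
d\nu_D(y)\,d\tilde\nu_D(y').
\label{eq:ratios}
\end{align}

Let $\epsilon\to0$ and $M\to\infty$. In the variable $y$, the semicircle
density of states is $M\pi^{-1}\sqrt{y(1-\epsilon y/4)}$. By facts (ii) and
(iii), $\nu_D((-\infty,y])$ converges in probability to $\nu((-\infty,y])$. For
every finite $r$, its $L^r$ norm is at most $C_r(1+|y|)^{3/2}$. Conditioning
on $H$ shows that both statements also hold for $\tilde\nu_D$. By dyadic
summation, the mass of $\omega\nu_D$ or $\omega\tilde\nu_D$ beyond $y\ge1$ has
$L^r$ norm $O(y^{-1/2})$. These finite measures therefore converge weakly in
probability to $\omega\nu$, with total masses bounded in every $L^r$. Hence
$Z$ and both integrals in Eq.~\eqref{eq:ratios} converge in probability to the
corresponding integrals against $\nu$, and are bounded in every $L^r$.

To pass to expectations, it suffices by H\"older's inequality to bound
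$\E Z^{-2}$. By fact (ii), there is a $\gamma_0>0$ such that, for large $M$,
the mean number of $y_i$ in $[-y,y]$ is at least $2\gamma_0My^{3/2}$ whenever
$1\le y\le5/\epsilon$. Let $y_*$ be the least $y\ge1$ for which this interval
contains at least $\gamma_0M$ of the $y_i$. Then, for some $\gamma_1>0$,
\begin{align*}
\Pr(y_*>y)\le Ce^{-\gamma_1My^{3/2}}\qquad(y\ge1).
\end{align*}
For $y\le5/\epsilon$ this follows from fact (iii) and the Chernoff bound. For
larger $y$ it follows from fact (i), because the event forces
$\|H\|_{\rm op}>\epsilon y-2$. Finally,
$Z\ge\tau^2\omega(y_*)^2\,\Gamma/M$, where $\Gamma$ is, given $H$, a sum of at
least $\gamma_0M$ independent exponential variables. So $\E Z^{-2}$ stays
bounded.

The two expectations in Eq.~\eqref{eq:ratios} thus converge. By
Eq.~\eqref{eq:Plancherel}, their limits tend to $\int u'^2<1$ and $\int xu^2$
as $\tau\to0$. For small $\tau$ the family therefore eventually satisfies
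$\epsilon[P]\le\epsilon$. Since $\int xu^2$ was arbitrarily close to $\kappa$,
we obtain $\limsup\sqrt\epsilon\,g_*(\epsilon)\le\kappa$. This completes the
proof of Theorem 2.

\end{document}
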